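# On the largest renewal density allowed by a bounded interarrival density: Applications to IBNR claims and infinite server queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabehasaina and Woo control the moments of multivariate discounted *Incurred But Not Reported* (IBNR) claims through an upper bound on the renewal density $u$. They assume that the interarrival density $f$ is bounded, and their bound is in general not explicit. We study how small it can be made. We prove that $\|u\|_\infty\le K\|f\|_\infty$ for an absolute constant $K$, with no moment or shape assumption, and that the least such constant satisfies
$$3.05<1+e^{e-2}\le K\le e+5(1-\ln 2)^2<3.19 .$$
The lower bound comes from uniform laws on two intervals. We do not determine $K$ exactly, but we find the best constant in two cases. It is $e$ for unimodal densities. Up to the $\theta$-quantile of an arbitrary bounded density it is $e^\theta$ if $\theta\le\ln2$, and this formula fails for every larger $\theta$. The bounds on $K$ have analogues for integer-valued interarrival times. Finally, under natural integrability conditions, all joint moments of the IBNR process are at most those of a stationary Poisson model of rate $K\|f\|_\infty$, and this rate cannot be lowered. For the limiting moments without discounting, and with finite mean interarrival time, the best rate is $2\|f\|_\infty$.

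## 1. Introduction and notation

Quantities attached to a renewal process, such as unreported claims or the content of an infinite server queue, have moments that are iterated integrals against the renewal density. This density is rarely available in closed form, so one would like to replace it by a constant.

Rabehasaina and Woo [RW16] do so for a multivariate process with delays and discounting. Their Lemma 1 states that a bounded interarrival density has a renewal density bounded by some constant $C$. This constant enters their transient moment bounds (Proposition 8) and the proof of their limit theorem (Theorem 10). They point out in Remark 2 that the lemma gives no value for $C$. The present paper asks what the assumption of a bounded density really implies about $C$.

Let us recall what is known. If $f$ is bounded and has finite mean $\mu$, then
$$u(t)-f(t)\to1/\mu,\qquad t\to\infty ,\tag{1}$$
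by [Fe71, Section XI.3, Theorem 2a]. See [Sm62] and [Ca12] for extensions. This shows that $u$ is bounded, but gives no bound. Explicit estimates have required more information:

- Those quoted in [RW16] from [LP17] and [WW17] assume an ageing property of the interarrival law.
- The classical bound of $u$ by the supremum of the failure rate is infinite for every law with bounded support.
- The quantitative renewal theorem of [BCF15] uses an exponential moment and finer features of the law.

Rogozin's inequality [Ro87] bounds the $i$th convolution power of $f$ by a multiple of $\|f\|_\infty/\sqrt i$, which is not summable. We know of no earlier bound for $\|u\|_\infty$ in terms of $\|f\|_\infty$ alone, with any constant.

We prove such a bound for all bounded densities, and construct examples showing that its constant is within 5% of the best possible. The uniform law on $[0,1]$, for which $u(t)=e^t$ on $[0,1]$, suggests the constant $e$. This guess is correct for unimodal densities and false in general.

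Let us describe the model. The interarrival times $\tau_1,\tau_2,\dots$ are positive and independent and identically distributed (iid), with density $f$ and distribution function $F$. Put $T_i=\tau_1+\dots+\tau_i$. At time $T_i$ a batch $(X_{i,1},\dots,X_{i,k})$ of nonnegative inputs arrives, and its $j$th component is reported after a delay $L_{i,j}$. The batches are iid copies of a vector $X$, and $L_{i,j}$ is distributed as $L_j$. The delays are independent, and the arrivals, batches and delays are independent of each other. For a force of interest $\delta\ge0$, the process studied in [RW16] is
$$\tilde Z_j(t)=\sum_{i\ge1}X_{i,j}\,e^{-\delta(T_i+L_{i,j}-t)}\,\mathbf 1_{\{T_i\le t<T_i+L_{i,j}\}},\qquad j=1,\dots,k.$$
For $\delta=0$ and integer inputs, it counts the customers of each class in a $G/G/\infty$ queue with batch arrivals.

**Notation.** We write $\star$ for convolution on $[0,\infty)$, and set
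$$u=\sum_{i\ge1}f^{\star i},\qquad v=u-f=\sum_{i\ge2}f^{\star i},\qquad m(t)=\int_0^tu(x)\,dx.$$
For $n\in\mathbb N^k\setminus\{\mathbf 0\}$, let $\eta_n=n_1+\dots+n_k$ and $\tilde M_n(t)=\mathbb E\prod_j\tilde Z_j(t)^{n_j}$. When the limit exists, let $\chi_n=\lim_{t\to\infty}\tilde M_n(t)$. We use two assumptions, the second only in the applications.

**(A1)** $B:=\|f\|_\infty<\infty$. We fix a version of $f$ with $f\le B$ everywhere.

**(M)** $X$ has joint moments of all orders, and either $\delta>0$ or $\mathbb E[L_j]<\infty$ for all $j$.

For $0<\theta\le1$, let $K(\theta)$ be the least constant such that every density satisfying (A1) has $u(t)\le K(\theta)B$ for almost every $t$ with $F(t)\le\theta$. Finally, put
$$K=K(1),\qquad K_0=1+e^{e-2},\qquad g(\theta)=e^\theta-1+5\big[(\theta-\ln2)^+\big]^2 .$$

**Structure of paper.** The results are stated in Sections 2 to 4 and proved in Section 5. Section 2 contains the universal upper bound and the examples which limit its improvement. Section 3 treats unimodal and integer-valued interarrival times. Section 4 gives the consequences for IBNR claims and infinite server queues.

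## 2. General results: Upper bound and counterexamples

Our first result makes the constant of [RW16, Lemma 1] explicit. It also covers interarrival times with infinite mean.

**Theorem 1 (Universal upper bound).** *If (A1) holds, then*
$$u(t)\le f(t)+B\,g(F(t)),\qquad t\ge0.$$
*In particular $u(t)\le3.19\,B$ for all $t\ge0$.*

*Proof.* See Section 5.1. ∎

The next theorem shows how little can be gained. It also shows that the breakpoint $\ln2$ in the definition of $g$ is not an artefact of the proof.

**Theorem 2 (Lower bound and threshold).** *For $0<\theta\le\ln2$ one has $K(\theta)=e^\theta$. For $\ln2<\theta\le1$,*
$$e^\theta<1+\exp(e^\theta-2)\le K(\theta)\le e^\theta+5(\theta-\ln2)^2 .$$
*In particular $K_0\le K\le e+5(1-\ln2)^2$. The value $K_0$ is approached by the uniform laws on*
$$[0,1-\varepsilon]\cup[e-1,\,e-1+\varepsilon],\qquad\varepsilon\downarrow0 .$$

*Proof.* See Section 5.2. ∎

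Table 1 compares the two bounds with the value $e^\theta$ given by the uniform law.

| $\theta$ | $\ln2$ | $0.8$ | $0.9$ | $1$ |
|---|---|---|---|---|
| $e^\theta$ | 2 | 2.23 | 2.46 | 2.72 |
| Lower bound for $K(\theta)$ | 2 | 2.25 | 2.58 | 3.05 |
| Upper bound for $K(\theta)$ | 2 | 2.29 | 2.68 | 3.19 |

*Table 1: Bounds for the best constant.*

**Remark 3.** In the examples, the function $v$ keeps growing for some time after the first interval has ended. The second interval has almost no mass, but it adds the full height $B$ at the time where $v$ is largest. We conjecture that $K=K_0$, but we have not proved this. The examples have bounded support, so the light tail assumption (A1') of [RW16] would not improve the lower bound.

**Remark 4 (Unbounded densities).** Suppose only that $f^{\star d}$ is bounded for some $d$, and let $u_d$ be the renewal density of $f^{\star d}$. Then $\sum_{i\ge d}f^{\star i}$ is the sum of $u_d$ and of the functions $f^{\star j}\star u_d$, $1\le j<d$. It is therefore at most $dK\|f^{\star d}\|_\infty$ almost everywhere. For instance, $\|u-f\|_\infty\le2K\|f\|_2^2$ whenever $f\in L^2$.

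## 3. Unimodal and integer-valued interarrival times

We call $f$ unimodal if, for some $x_0\ge0$, it is nondecreasing on $[0,x_0]$ and nonincreasing on $[x_0,\infty)$. This class contains all log-concave and all nonincreasing densities.

**Theorem 5 (Unimodal densities).** *If (A1) holds and $f$ is unimodal, then*
$$u(t)\le B\,e^{F(t)},\qquad t\ge0 .$$
*Equality holds on $[0,1/B]$ for the uniform law on that interval. Hence the best constant for unimodal densities is $e$.*

*Proof.* See Section 5.3. ∎

The method of Theorem 1 also applies to renewal sequences.

**Theorem 6 (Integer-valued interarrival times).** *Let the $\tau_i$ take positive integer values, with $\mathbb P(\tau_1=x)\le p$ for all $x$. Then, for every integer $t\ge1$,*
$$\mathbb P(T_i=t\text{ for some }i)\le\mathbb P(\tau_1=t)+p\,g\big(\mathbb P(\tau_1<t)\big)\le3.19\,p .$$
*The last constant cannot be replaced by any number smaller than $K_0$, even for uniform laws on finite sets.*

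*Proof.* See Section 5.4. ∎

Thus, however a fair die is labelled with $N$ distinct positive integers, its running total hits a given positive integer with probability at most $3.19/N$. For large $N$, some labellings achieve more than $3.05/N$.

## 4. Applications

### 4.1 Joint moments of discounted IBNR claims

The contribution to $\tilde Z_j$ of a batch of age $a$ is distributed as
$$h_j(a)=X_je^{-\delta(L_j-a)}\mathbf 1_{\{L_j>a\}} .$$
Given $n$, take a set $I$ of $\eta_n$ elements, of which $n_j$ have type $j$, and write $j(\iota)$ for the type of $\iota\in I$. For nonempty $S\subset I$, put
$$H_S(a)=\mathbb E\prod_{\iota\in S}h_{j(\iota)}(a),\qquad\gamma_S=\int_0^\infty H_S(a)\,da .$$
These integrals are finite under (M), because
$$\int_0^\infty\mathbb E\big[e^{-\delta(L_j-a)}\mathbf 1_{\{L_j>a\}}\big]\,da\le\min(1/\delta,\mathbb E[L_j]).\tag2$$
Summing over the partitions $\pi$ of $I$, define
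$$P_n(\lambda)=\sum_\pi\lambda^{|\pi|}\prod_{S\in\pi}\gamma_S .$$
By the usual relation between moments and cumulants, $P_n(\lambda)$ is the $n$th joint moment of the stationary model with Poisson arrivals of rate $\lambda$.

Comparison with a Poisson process through bounds on product densities is a standard device (see [DV03, Chapter 5] for these densities). The new points below are the value of the rate and its optimality in every order.

**Theorem 7 (Best Poisson comparison).** *Assume (A1) and (M).*

*(i) For all $n$ and $t$, one has $\tilde M_n(t)\le P_n(KB)$. If $\mathbb E[\tau_1]<\infty$, then $\chi_n$ exists and $\chi_n\le\frac2KP_n(KB)$.*

*(ii) Fix $k\ge1$ and $n=(1,\dots,1)$. Take suprema over all models with $k$ types satisfying (A1) and (M), with $P_n(B)>0$, and with $\mathbb E[\tau_1]<\infty$ in the case of $\chi_n$. Then*
$$\sup\ \sup_{t\ge0}\frac{\tilde M_n(t)}{P_n(B)}=K^k,\qquad\qquad2K_0^{\,k-1}\le\sup\frac{\chi_n}{P_n(B)}\le2K^{k-1}.$$
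*The lower bounds already hold with unit inputs and deterministic delays.*

*Proof.* See Section 5.5. ∎

So the rate $KB$ in the transient bound cannot be lowered. Passing to the limit does not remove the obstruction: for $\kappa<K_0$, the inequality $\chi_n\le P_n(\kappa B)$ fails for some model with sufficiently many types.

**Remark 8.** Theorem 7(i) may be used in place of [RW16, Proposition 8], with $3.19$ substituted for $K$ in the transient bound. As printed, the recursion in that proposition omits a factor $C$ from its inductive step, which is harmless when $C\le1$. For example, take Poisson arrivals of rate $\lambda>2$, $k=1$, $X=L_1=1$ and $\delta\downarrow0$. The printed bound for $\chi_2$ tends to $3\lambda$, whereas $\chi_2$ tends to $\lambda+\lambda^2$.

### 4.2 Infinite server queues

Without discounting, the functions $H_S$ are nonincreasing. A narrow peak of $u$ can then be exploited only once, and the answer changes.

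**Theorem 9 (No discounting).** *Assume (A1), (M) and $\delta=0$. Then*
$$\tilde M_n(t)\le\frac K2\,P_n(2B)\quad\text{for all }n,t,\qquad\qquad\chi_n\le P_n(2B)\quad\text{if }\mathbb E[\tau_1]<\infty .$$
*The factor $K/2$ in the first inequality cannot be lowered. The rate $2B$ in the second cannot be lowered for any order $n$, even with $k=1$ and unit inputs.*

*Proof.* See Section 5.6. ∎

## 5. Proofs

Replacing $\tau_i$ by $B\tau_i$ replaces $f(t)$ and $u(t)$ by $f(t/B)/B$ and $u(t/B)/B$. We may therefore assume $B=1$ in Sections 5.1 to 5.3. Then $f^{\star i}(t)\le t^{i-1}/(i-1)!$, so $u$ is locally bounded.

### 5.1 Proof of Theorem 1

The proof reduces the theorem to the following inequality, which does not involve $f$.

**Lemma 10.** *Let $0\le c\le\theta\le1$, and put $r(q)=\min(\theta,\,2\theta-c-q)$ for $0\le q\le\theta$. Then*
$$c+\int_0^\theta\big[r(q)+q\,g(r(q))\big]\,dq\le g(\theta).$$

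We first deduce the theorem. Fix $t$, and let $\theta=F(t)$ and $c=f^{\star2}(t)$. Since $f\le1$, we have $c\le\theta$.

**Step 1: a contracting renewal inequality.** By the definition of $v$,
$$v(t)=c+\int_0^tf(x)\,v(t-x)\,dx.\tag3$$
Decomposing the event $\{T_2\le t\}$ according to the last renewal before $t$ gives
$$\int_0^t(1-F(x))\,v(t-x)\,dx=\mathbb P(T_2\le t)=\int_0^tf(x)F(t-x)\,dx.\tag4$$
In (3), write $f=fF+f(1-F)\le fF+(1-F)$ and apply (4). We obtain
$$v(t)\le c+\int_0^tf(x)\big[F(t-x)+F(x)\,v(t-x)\big]\,dx.\tag5$$
The kernel $f$ in (3) has total mass one, whereas the kernel $fF$ in (5) has total mass $1/2$.

**Step 2: a large $c$ forces $F$ to be small before $t$.** For $0\le x\le t$, split the integral defining $c$ at $x$, and bound one factor by $1$ in each part:
$$c\le\int_0^xf(t-y)\,dy+\int_x^tf(y)\,dy=2\theta-F(t-x)-F(x).$$
Since also $F(t-x)\le\theta$, it follows that
$$F(t-x)\le r(F(x)).\tag6$$

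**Step 3: comparison.** Fix $t_0$ and let
$$D=\sup_{y\le t_0}\big(v(y)-g(F(y))\big)^+<\infty .$$
For $t\le t_0$, insert $v(t-x)\le g(F(t-x))+D$ in (5). Use (6) and the monotonicity of $g$, and substitute $q=F(x)$. By Lemma 10,
$$v(t)\le c+\int_0^\theta\big[r(q)+q\,g(r(q))+qD\big]\,dq\le g(F(t))+\frac D2 .$$
Thus $D\le D/2$, so $D=0$. This proves the theorem, as $1+g(1)=e+5(1-\ln2)^2<3.19$. ∎

**Proof of Lemma 10.** Put $a=\theta-c\in[0,\theta]$. Then $r(q)=\theta$ on $[0,a]$, and $r(q)=\theta+a-q$ on $[a,\theta]$. We have to show that
$$\Xi:=\theta-a+\theta^2-\frac{(\theta-a)^2}2+\Big(\frac{a^2}2-1\Big)g(\theta)+\int_a^\theta(\theta+a-y)\,g(y)\,dy\le0 .$$
Let $\rho(a)=e^a-1-a-a^2/2\ge0$. We have
$$\int_a^\theta(\theta+a-y)(e^y-1)\,dy=(1+a)e^\theta-(1+\theta)e^a-\frac{\theta^2-a^2}2 .$$
Hence, if $g(y)$ is replaced by $e^y-1$, the expression $\Xi$ becomes
$$\Xi_0=(e^\theta-2)\Big(a+\frac{a^2}2\Big)-\frac{\theta a^2}2-(1+\theta)\rho(a).$$
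For $\theta\le\ln2$ we have $\Xi=\Xi_0$, and all three terms are nonpositive.

Now let $\theta=\ln2+s$ with $0<s\le s_1:=1-\ln2=0.306852\ldots$. We have
$$\int_a^\theta(\theta+a-y)\big[(y-\ln2)^+\big]^2dy\le\int_0^s(a+s-z)z^2\,dz=\frac{as^3}3+\frac{s^4}{12},$$
and so
$$\Xi\le\Xi_0-5s^2\Big(1-\frac{a^2}2-\frac{as_1}3-\frac{s_1^2}{12}\Big).$$
The ratio $2(e^s-1-s)/s^2$ increases with $s$ and equals $1.1106\ldots$ at $s_1$. Therefore $e^\theta-2\le2s+1.111s^2$. Collecting powers of $s$ gives
$$\Xi\le Q(s):=-A_0+A_1s-A_2s^2,$$
where
$$A_0=\frac{\ln2}2a^2+(1+\ln2)\rho(a),\qquad A_1=2a+\frac{a^2}2-\rho(a),\qquad A_2=4.96-1.63a-3.06a^2 .$$
On $[0,1]$, the function $A_1$ is nonnegative and increasing, and $A_2$ is positive, decreasing and concave.

**Case (i): $0\le a\le0.7$.** From $\rho(a)\ge a^3/6+a^4/24$ we get
$$A_1\le a\Big(2+\frac a2-\frac{a^2}6\Big)\le2.27a,$$
$$A_0\ge a^2(0.346+0.282a+0.07a^2)\ge a^2(0.32+0.36a).$$
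The last step holds because $0.026-0.078a+0.07a^2$ has negative discriminant.

The product $(0.32+0.36a)A_2$ is log-concave on $[0,0.7]$. It equals $1.5872$ at $a=0$ and $1.3268\ldots$ at $a=0.7$, so it exceeds $1.325$ throughout. Consequently
$$4A_0A_2\ge5.3a^2\ge(2.27a)^2\ge A_1^2,$$
and $Q(s)\le0$ for all $s$.

**Case (ii): $0.7\le a\le1$.** Evaluating at $a=0.7$ and using monotonicity, we find $A_1>1.57$ and $2s_1A_2<1.43$. So $Q$ is increasing on $[0,s_1]$. With $s_1^2=0.0941586\ldots$, this yields
$$\Xi\le Q(s_1)\le\varphi(a):=-0.467+0.7672a+0.095a^2-2\rho(a).$$
On $[0.7,1]$ we have $\varphi''(a)=0.19-2(e^a-1)<0$. From $e^{0.83}=2.293318\ldots$ we get $\varphi(0.83)<-0.0025$ and $|\varphi'(0.83)|<0.002$. Since $\varphi$ lies below its tangent at $0.83$,
$$\varphi(a)<-0.0025+0.002\times0.17<0 .\qquad∎$$

### 5.2 Proof of Theorem 2

The upper bounds follow from Theorem 1, because $g$ is increasing.

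For the lower bounds we need the classical renewal density of a uniform, possibly defective, law. For $0<b\le1$, let $w_b=\sum_{i\ge1}(\mathbf 1_{[0,b]})^{\star i}$. Then $w_b(t)=e^t$ on $[0,b]$, and $w_b(t)=\int_{t-b}^tw_b(y)\,dy$ for $t>b$. Hence $w_b(b+)=e^b-1$, and $\frac d{dz}w_b(b+z)=w_b(b+z)-e^z$ for $0<z<b$. Solving this equation gives
$$w_b(b+z)=e^z(e^b-1-z),\qquad0<z<b.\tag7$$
The uniform law on $[0,1]$ has $u(t)=e^{F(t)}$ on $[0,1]$. Thus $K(\theta)\ge e^\theta$ for all $\theta$, which settles the case $\theta\le\ln2$.

Let $\ln2<\theta\le1$. Put $z^*=e^\theta-2$, which lies in $(0,\theta)$, and $t^*=\theta+z^*$. For small $\varepsilon>0$, let $f$ be the indicator function of
$$[0,\theta-\varepsilon]\cup[t^*,t^*+\varepsilon]\cup(3,4-\theta),$$
where the last interval is empty if $\theta=1$. This is a probability density with $B=1$.

For $t\in[t^*,t^*+\varepsilon]$ we have $F(t)\le\theta$ and $f(t)=1$. Since $f\ge\mathbf 1_{[0,\theta-\varepsilon]}$ and $t>\theta-\varepsilon$, we also have $v(t)\ge w_{\theta-\varepsilon}(t)$. By (7), uniformly on this interval,
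$$u(t)\ge1+w_{\theta-\varepsilon}(t)\longrightarrow1+e^{z^*}(e^\theta-1-z^*)=1+e^{z^*},\qquad\varepsilon\downarrow0 .$$
Finally, $1+e^{z^*}>2+z^*=e^\theta$. ∎

### 5.3 Proof of Theorem 5

Fix $t$, and let $\theta=F(t)$ and $\beta=f(t)\in[0,1]$. By unimodality, $\min(f,\beta)$ is nondecreasing on $[0,t]$. Also $\min(f,\beta)\ge\beta f$. Hence, for $0\le x\le t$,
$$F(t)-F(t-x)\ge\int_{t-x}^t\min(f(y),\beta)\,dy\ge\int_0^x\min(f(y),\beta)\,dy\ge\beta F(x).$$
It follows that
$$f(t)+\int_0^tf(x)\,e^{F(t-x)}\,dx\le\beta+e^\theta\int_0^\theta e^{-\beta q}\,dq .$$
The right-hand side is convex in $\beta$. It equals $\theta e^\theta$ at $\beta=0$ and $e^\theta$ at $\beta=1$, so it is at most $e^\theta$.

We have shown that $e^F\ge f+f\star e^F$. Iteration gives $e^F\ge\sum_{i\le N}f^{\star i}$ for every $N$, that is, $e^F\ge u$. The equality case was noted in Section 5.2. ∎

### 5.4 Proof of Theorem 6

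Write $p_x=\mathbb P(\tau_1=x)$ and $F(x)=\mathbb P(\tau_1\le x)$. In this proof, let $v(t)=p^{-1}\sum_{i\ge2}\mathbb P(T_i=t)$. We show by induction on $t\ge1$ that $v(t)\le g(F(t-1))$. For $t=1$ both sides vanish.

Let $t\ge2$, $\theta=F(t-1)$ and $c=p^{-1}\mathbb P(T_2=t)\le\theta$. With all sums over $1\le x\le t-1$, the analogues of (3) and (4) are
$$v(t)=c+\sum_xp_x\,v(t-x),$$
$$\sum_xp\,(1-F(x-1))\,v(t-x)=\mathbb P(T_2\le t-1)=\sum_xp_xF(t-1-x).$$
Since $p_x\le p$, these identities and the induction hypothesis give
$$v(t)\le c+\sum_xp_x\big[F(t-1-x)+F(x-1)\,g(F(t-1-x))\big].\tag8$$
As in Step 2 of Section 5.1,
$$c\le\sum_{y=1}^xp_{t-y}+\sum_{y=x+1}^{t-1}p_y=2\theta-F(t-1-x)-F(x).$$
For $F(x-1)\le q\le F(x)$, we thus have $F(t-1-x)\le r(F(x))\le r(q)$. The $x$th term of the sum in (8) is therefore at most the integral of $r(q)+q\,g(r(q))$ over $[F(x-1),F(x)]$. Lemma 10 completes the induction.

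For the lower bound, let $p=1/N$ and $j=\lfloor(e-2)N\rfloor$. Take $\tau_1$ uniform on $\{1,\dots,N-1\}\cup\{N+j\}$, and $t=N+j$. The paths using only steps smaller than $N$ have generating function
$$\frac{1-z}{1-(1+p)z+pz^N}=\frac{1-z}{1-(1+p)z}-\frac{pz^N(1-z)}{(1-(1+p)z)^2}+O(z^{2N}).$$
We extract the coefficient of $z^{N+j}$ and add the probability of a single step of size $t$. This gives
$$N\,\mathbb P(T_i=t\text{ for some }i)=1+(1+p)^{j-1}\big[(1+p)^N-1-(j+1)p\big],$$
which tends to $1+e^{e-2}$ as $N\to\infty$. ∎

### 5.5 Proof of Theorem 7

**A representation of the moments.** Expand the product defining $\tilde M_n(t)$, and group the elements of $I$ according to the batch they use. Listing the batches from oldest to newest produces an ordered partition $(S_1,\dots,S_d)$ of $I$. The expected number of $d$-tuples of renewals with ages $t\ge a_1>\dots>a_d>0$ has density $u(t-a_1)\prod_{i=2}^du(a_{i-1}-a_i)$. Hence
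$$\tilde M_n(t)=\int_0^tu(t-a_1)\,\Phi_n(a_1)\,da_1,\tag9$$
where the sum in
$$\Phi_n(a_1)=\sum_{(S_1,\dots,S_d)}H_{S_1}(a_1)\int_{a_1>a_2>\dots>a_d>0}\ \prod_{i=2}^du(a_{i-1}-a_i)H_{S_i}(a_i)\,da_2\cdots da_d\tag{10}$$
runs over all ordered partitions. Let $J_n=\int_0^\infty\Phi_n(a)\,da$.

If $u$ is replaced by a constant $\lambda$, the $d!$ orderings of a given partition combine into an integral over $(0,\infty)^d$. Then $J_n$ becomes $P_n(\lambda)/\lambda$.

**Proof of (i).** Since $u\le KB$ almost everywhere,
$$J_n\le\frac{P_n(KB)}{KB},\qquad\tilde M_n(t)\le KB\,J_n .\tag{11}$$
This proves the first assertion.

Suppose that $\mathbb E[\tau_1]<\infty$, and write $u=f+v$ in (9). By (1) and dominated convergence, $v\star\Phi_n(t)\to J_n/\mathbb E[\tau_1]$. Moreover $f\star\Phi_n(t)\to0$. Indeed, this is clear when $\Phi_n$ is bounded with compact support, and it extends to integrable $\Phi_n$ because $f$ is bounded. Finally, $1-F(x)\ge1-Bx$ gives $\mathbb E[\tau_1]\ge1/(2B)$. Therefore
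$$\chi_n=\frac{J_n}{\mathbb E[\tau_1]}\le2B\,J_n,\tag{12}$$
and the second assertion follows from (11).

**Proof of (ii).** The upper bounds follow from (i), since $P_n(KB)\le K^kP_n(B)$ when $\eta_n=k$.

For the lower bounds, fix $f$ and a Lebesgue point $t^*>0$ of $u$. Take $X_j=1$ and $L_j=jt^*$, identify $I$ with $\{1,\dots,k\}$, and let $\delta\to\infty$. We have $\gamma_{\{j\}}=(1-e^{-\delta jt^*})/\delta$. If $|S|\ge2$ and $j=\min S$, then $H_S\le e^{-\delta t^*}H_{\{j\}}$, so that $\gamma_S\le e^{-\delta t^*}/\delta$. Consequently
$$P_n(B)\sim(B/\delta)^k .\tag{13}$$

Take $t=(k+1)t^*$ and fix $R>0$. In (9) and (10), keep only the ordered partition with $S_i=\{k+1-i\}$, and only the ages
$$a_i=(k+1-i)t^*-z_i/\delta,\qquad0<z_i<R .$$
For $\delta>R/t^*$ these ages are positive and decreasing, and $H_{S_i}(a_i)=e^{-z_i}$. With $z_0=0$, we get
$$\delta^k\tilde M_n(t)\ge\int_{(0,R)^k}\prod_{i=1}^ku\Big(t^*+\frac{z_i-z_{i-1}}\delta\Big)e^{-z_i}\,dz .$$
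As $u$ is bounded and $t^*$ is a Lebesgue point, each factor $u(\cdot)$ converges to $u(t^*)$ in $L^1((0,R)^k)$. The right-hand side thus tends to $u(t^*)^k(1-e^{-R})^k$. Letting $R\to\infty$ and using (13),
$$\liminf_{\delta\to\infty}\frac{\tilde M_n(t)}{P_n(B)}\ge\Big(\frac{u(t^*)}B\Big)^k .$$
By the definition of $K$, the ratio $u(t^*)/B$ can be taken arbitrarily close to $K$.

The same restriction of the integral $J_n$ gives, by (12),
$$\liminf_{\delta\to\infty}\frac{\chi_n}{P_n(B)}\ge\frac1{B\,\mathbb E[\tau_1]}\Big(\frac{u(t^*)}B\Big)^{k-1}.$$
Take the two-interval laws of Theorem 2, with $t^*$ in the interior of the second interval. Then $B=1$, $\mathbb E[\tau_1]\to1/2$ and $\liminf u(t^*)\ge K_0$ as $\varepsilon\downarrow0$. ∎

### 5.6 Proof of Theorem 9

We first check the elementary bound $m(x)\le2Bx$. Assume $B=1$, so that $F(x)\le\min(x,1)$. Then
$$F(x)+\int_0^xf(y)\,2(x-y)\,dy=F(x)+2\int_0^xF(y)\,dy\le2x .$$
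Iterating this inequality gives $m(x)\le2x$. Returning to general $B$ and writing a monotone function as a mixture of indicators of intervals, we obtain
$$\int_0^\infty\phi(x)u(x)\,dx\le2B\int_0^\infty\phi(x)\,dx\qquad\text{for every nonincreasing }\phi\ge0.\tag{14}$$

When $\delta=0$, every $H_S$ is nonincreasing. In each term of $J_n$, use the variables $a_d$ and $x_i=a_{i-1}-a_i$ for $2\le i\le d$. The product $\prod_iH_{S_i}(a_i)$ is nonincreasing in each $x_i$. So (14) allows us to replace the factors $u(x_i)$ by $2B$, one after the other. This gives $J_n\le P_n(2B)/(2B)$. The two inequalities now follow from the second part of (11) and from (12).

For optimality, take $k=1$, $X=1$ and a deterministic delay $\ell$, so that $\gamma_S=\ell$ for all $S$. At a Lebesgue point $t^*>0$ of $u$,
$$\frac{\tilde M_1(t^*)}{P_1(2B)}=\frac1{2B\ell}\int_0^\ell u(t^*-a)\,da\longrightarrow\frac{u(t^*)}{2B},\qquad\ell\downarrow0 .$$
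This limit can be made arbitrarily close to $K/2$.

Next take $\tau_1$ uniform on $[0,1]$, so that $B=1$ and $\chi_1=2\ell$. Jensen's inequality gives $\chi_n\ge(2\ell)^n$, while $P_n(\lambda)\sim(\lambda\ell)^n$ as $\ell\to\infty$. Hence $\chi_n\le P_n(\lambda)$ fails for large $\ell$ whenever $\lambda<2$. ∎
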